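# Order-optimal Nadaraya-Watson confidence bounds for safe learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms need confidence bounds that hold at all policy parameters at once, although the data are collected adaptively. The bounds currently used with the Nadaraya-Watson estimator require a finite parameter set and pay for the logarithm of its size, which on a grid is proportional to the dimension. In this paper, we determine how much of this price is necessary. We consider nonincreasing radial kernels with compact support and a regular interior. Up to constants depending only on the kernel, we find the smallest noise multiplier that is valid under all adaptive sampling rules. The result covers every number $n$ of experiments, every dimension $d$, and every limit $N>n$ on the size of the parameter set, including $N=\infty$. The answer is governed by how fast the kernel vanishes at the edge of its support. For the kernel $(1-x^2)_+^\alpha$ at fixed confidence, the worst case over $d$ and $N$ is of order $n^{1-\alpha/2}$ if $\alpha<2$, $\log^2 n$ if $\alpha=2$, and $\log n$ if $\alpha>2$. The last case yields dimension-free safety guarantees on continuous parameter sets.

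## I. Introduction

Learning a controller on hardware calls for guarantees that hold during exploration. SafeOpt [1], [2] obtains them from Gaussian process regression. CoLSafe, proposed by Baumann, Kowalczyk, Tiels, and Wachel [3], uses the cheaper Nadaraya-Watson estimator, with high-dimensional and embedded systems in mind. At a parameter where the data have total kernel weight $\kappa\ge1$, its confidence bound has the form

$$L\lambda+\sigma\sqrt{B/\kappa},$$

where $L$ is a Lipschitz constant, $\lambda$ the bandwidth, and $\sigma$ the noise level. We call $B$ the *multiplier*. The amount of nearby data needed to certify a given safety margin is proportional to it.

In [3], $B$ is at most of order $\log(n/\delta)$ for $n$ experiments and failure probability $\delta$, whatever the kernel and the dimension. However, the proof treats one parameter fixed in advance, while the algorithm selects parameters after seeing the data. The later papers [4], [5] close this gap with a union bound over a parameter set of size $N$, which adds a term of order $\log N$ to $B$. On a grid, this term is proportional to the dimension $d$, and it diverges as the grid is refined.

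We show that the original dimension-free order is attainable for some kernels, that the union bound is unavoidable for others, and that one formula describes these and the intermediate cases.

**Contributions.** For kernels that satisfy Assumption 3 below, and in the worst case over adaptive sampling rules, we

- determine the optimal multiplier up to constants for all $n$, $d$, $N>n$, and $\delta\le1/4$ (Theorem 1);
- show that it is $O(\log(n/\delta))$ uniformly in $d$ and $N$ if and only if the kernel satisfies $\int_0^1K(x)(1-x)^{-3}\,\mathrm dx<\infty$ (Corollary 2);
- extend the safety guarantee of CoLSafe to continuous parameter sets and to bandwidths chosen from a fixed range after seeing the data, and show that a multiplier of smaller order can certify unsafe parameters (Theorem 2).

**Related work.** The bounds in [3]–[5] build on the self-normalized inequality of [6]. For independent samples, bounds that hold at all points are available, e.g., in [7]. Under adaptive sampling, binary search is a known obstacle to uniform convergence [8], [9], and nearest neighbor rules can fail as well [10]. Our result for the box kernel is an instance of this phenomenon, and Lemma 5 is a block version of the coordinatewise search used, e.g., in [11]. Our main contribution is the sharp dependence on the dimension for kernels that vanish at the edge.

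General chaining bounds for martingales are given in [9], [12]. They do not by themselves provide a bound normalized by the local weight $\kappa$. For nonadaptive data, smooth nonnegative functions and squares of Lipschitz functions admit such localized bounds up to logarithmic factors [13], [14, Lem. 2.6], which points to the exponent two. Our upper bound uses PAC-Bayesian chaining [15] and truncated Gaussian perturbations [16]. We add a second-order correction that avoids extra logarithms. The numbers $\varepsilon_k$ in our formula have the shape of classical entropy estimates, cf. [17]. Lower bounds for the related question in kernel ridge regression appear in [18].

## II. Problem setting

Policies are described by parameters $a\in\mathcal A\subseteq\mathbb R^d$. A parameter is safe if $g_i(a)\ge0$ for $q$ unknown constraint functions, and a nonempty safe seed $S_0$ is given. We write $h$ for any one of the functions to be estimated. Norms are Euclidean, and logarithms are natural unless a base is shown.

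**Assumption 1.** The function $h$ is $L$-Lipschitz.

**Assumption 2.** Experiment $t$ returns $\hat h_t=h(a_t)+\omega_t$. For some filtration $(\mathcal F_t)$, the parameter $a_t$ is $\mathcal F_{t-1}$-measurable, $\omega_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\eta\omega_t}\mid\mathcal F_{t-1}]\le e^{\eta^2\sigma^2/2}$ for all $\eta\in\mathbb R$.

This allows any adaptive sampling rule. Our lower bounds only use independent Gaussian noise.

We describe a kernel $K:[0,\infty)\to[0,1]$ through its profile $\phi(u)=K(\sqrt{1-u})$ for $u\le1$, and set $\phi(u)=1$ for $u>1$. The edge of the support corresponds to $u=0$. For $j\ge0$, let $s_j=2^{-j}$ and $\Delta_j=\phi(s_j)-\phi(s_j/2)$.

**Assumption 3.** The kernel is nonincreasing, $K(0)=1$, and $K(x)=0$ for $x>1$. The profile is differentiable on $(0,1]$, one-sidedly at 1. There are $C_K<\infty$ and $\gamma\in(0,1]$ such that, for all $j\ge0$ and $u,v\in I_j:=[s_j/2,\min\{2s_j,1\}]$,

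$$|\phi'(u)-\phi'(v)|\le C_K\Delta_j s_j^{-1-\gamma}|u-v|^\gamma .$$

This holds for the box kernel, the kernels $(1-x^2)_+^\alpha$, the cosine and tricube kernels, and the truncated Gaussian and Matérn-3/2 kernels. A jump at the edge is allowed, but a corner elsewhere, as in the triangular kernel, is not. We do not require positive definiteness.

Throughout, constants, including those in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $C_K$ and $\gamma$ unless stated otherwise. By the mean value theorem, $\phi'=2\Delta_j/s_j$ somewhere in $I_j$. Hence, $\phi'\lesssim\Delta_j/s_j$ on $I_j$, and $\phi(2s_j)\lesssim\phi(s_j)$. By monotonicity and telescoping,

$$\phi(2u)\lesssim\phi(u),\qquad \sum_{j:\,s_j\le u}\Delta_j\le\phi(u)\qquad\text{for all }u>0.\tag{1}$$

With $u_t(a)=1-\|a-a_t\|^2/\lambda^2$, the Nadaraya-Watson estimator is

$$\mu_n(a)=\frac1{\kappa_n(a)}\sum_{t=1}^n\phi(u_t(a))\hat h_t,\qquad \kappa_n(a)=\sum_{t=1}^n\phi(u_t(a)).$$

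Only data within distance $\lambda$ receive weight. Thus,

$$|\mu_n(a)-h(a)|\le L\lambda+\frac{|Z_n(a)|}{\kappa_n(a)},\qquad Z_n(a):=\sum_{t=1}^n\phi(u_t(a))\,\omega_t.\tag{2}$$

Following [3], [4], we study bounds of the form

$$|\mu_n(a)-h(a)|\le\beta_n(a):=L\lambda+\sigma\frac{\sqrt{B\max\{\kappa_n(a),1\}}}{\kappa_n(a)}.\tag{3}$$

Fix $n,d\ge1$, $n<N\le\infty$, and $0<\delta\le1/4$. We call $B$ *valid* if, outside an event of probability at most $\delta$, (3) holds at all $a\in\mathcal A$ with $\kappa_n(a)>0$. This must be true for all $\mathcal A\subseteq\mathbb R^d$ with $|\mathcal A|\le N$, all $L,\lambda,\sigma>0$, and all functions, noises, and sampling rules that meet Assumptions 1 and 2. The choice $N=\infty$ places no restriction on $\mathcal A$. We seek the infimum $B^*$ of the valid multipliers.

To state the answer, let $M=\min\{n,\lceil\log N\rceil\}$ and define

$$\rho_k=\min\Big\{1,\sqrt{\tfrac{\log(en/k)}{k}}\Big\},\qquad \varepsilon_k=2^{-k/d}\rho_k,\qquad \Gamma(n,d,M)=\sum_{k=1}^M\phi(\varepsilon_k).\tag{4}$$

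We will prove that $B^*\asymp\Lambda:=\Gamma(n,d,M)+\log(n/\delta)$. Informally, $k$ bits describe the values $u_1(a),\dots,u_n(a)$ locally to accuracy $\varepsilon_k$. The union bound charges one unit per bit, while (4) charges only $\phi(\varepsilon_k)$ for the $k$-th bit.

## III. Optimal confidence bounds

We first prove the upper bound and then construct sampling rules that match it. Finally, we turn to the consequences for safe learning. By scaling, we take $\sigma=1$ in the proofs of the lemmas.

### A. Upper bound

We start with a Gaussian measure that approximates a vector along any $n$ directions. The measure does not depend on the directions, so these may be chosen adaptively.

**Lemma 1.** Let $1\le k\le n$ and $\varepsilon>0$. There is a probability measure $P$ on $\mathbb R^{d+2}$ with the following property. For all $z_1,\dots,z_n$ in the unit ball and all $\|\theta\|\le30$, some probability measure $Q$ with mean $\theta$ is concentrated on $\{w:\max_t|\langle w-\theta,z_t\rangle|\le\varepsilon\}$ and satisfies

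$$\mathrm{KL}(Q\|P)\lesssim k+(k+\log(en))(\varepsilon_k/\varepsilon)^2 .$$

*Proof.* Let $G$ be a standard Gaussian vector, $W(y)=\{w:\max_t|\langle w,z_t\rangle|\le y\}$, and $y_0=2\sqrt{\log(en/k)}$. Then $\mathbb P[|\langle G,z_t\rangle|>y_0]\le e^{-y_0^2/2}\le k/(2n)$. Šidák's inequality [19] gives

$$\mathbb P[G\in W(y_0)]\ge\prod_{t=1}^n\mathbb P[|\langle G,z_t\rangle|\le y_0]\ge e^{-k}.$$

Let $y=2^{-k/d}y_0$. Scaling a set by a factor $x\le1$ multiplies its Gaussian measure by at least $x^{d+2}$. Hence, $\mathbb P[G\in W(y)]\ge e^{-4k}$.

Let $P$ be the law of $(\varepsilon/y)G$, and let $Q$ be the law of $\theta+(\varepsilon/y)G$ given $G\in W(y)$. Since $W(y)$ is symmetric, $Q$ has mean $\theta$, and

$$\mathrm{KL}(Q\|P)=-\log\mathbb P[G\in W(y)]+\frac{\|\theta\|^2y^2}{2\varepsilon^2}.$$

It remains to note that $y^2=4\varepsilon_k^2\max\{k,\log(en/k)\}$. ∎

Next, we bound the noise collected by a smoothed step. Halving the approximation error may quadruple the divergence in Lemma 1, so ordinary chaining would pay equally at every scale. Subtracting a linear term of mean zero makes the sum over scales converge.

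**Lemma 2.** Let Assumption 2 hold, and let $z_t$ be $\mathcal F_{t-1}$-measurable vectors in the unit ball of $\mathbb R^{d+2}$. Let $k\le n$ and $s\ge\varepsilon_k$. Suppose that $\psi:\mathbb R\to[0,1]$ vanishes on $(-\infty,s/2]$ and satisfies $|\psi'(u)-\psi'(v)|\le s^{-1-\gamma}|u-v|^\gamma$. Then, with probability at least $1-\delta$, for all $\|\theta\|\le30$,

$$\Big(\sum_{t=1}^n\psi(\langle\theta,z_t\rangle)\,\omega_t\Big)^2\lesssim\sigma^2m(\theta)\,(k+\log(n/\delta)),$$

where $m(\theta)=|\{t\le n:\langle\theta,z_t\rangle\ge s/4\}|$.

*Proof.* Put $H=k+\log(n/\delta)$. For $i\ge0$, let $P_i$ and $Q_i$ be given by Lemma 1 with $\varepsilon=2^{-i}s/4$. Then $P_i$ is deterministic, and $\mathrm{KL}(Q_i\|P_i)\lesssim4^iH$.

For $w=(w_0,w_1,w_2)$ and a time $t$, write $y_l=\langle w_l,z_t\rangle$, and define

$$F_{0,t}(w)=\psi(y_0),\qquad F_{i,t}(w)=\psi(y_0)-\psi(y_1)-\psi'(y_2)(y_0-y_1)\quad(i\ge1).$$

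Let $\bar Q_i=Q_i\otimes Q_{i-1}\otimes Q_{i-1}$ with $Q_{-1}:=Q_0$, and define $\bar P_i$ likewise. Under $\bar Q_i$, the term $\psi'(y_2)(y_0-y_1)$ has mean zero, since $y_0$ and $y_1$ have the same mean and are independent of $y_2$. By telescoping and continuity,

$$\psi(\langle\theta,z_t\rangle)=\sum_{i\ge0}\mathbb E_{\bar Q_i}F_{i,t}.\tag{5}$$

Under $\bar Q_i$, all three $y_l$ are within $s/4$ of $\langle\theta,z_t\rangle$. Thus, $F_{i,t}=0$ if $\langle\theta,z_t\rangle<s/4$. They also lie in an interval of length $2^{-i}s$. Hence, $|F_{i,t}|\le2^{-i(1+\gamma)}$, by the mean value theorem for $i\ge1$ and directly for $i=0$. Therefore,

$$\sum_{t=1}^n\mathbb E_{\bar Q_i}F_{i,t}^2\le4^{-i(1+\gamma)}m(\theta).\tag{6}$$

For $i\ge0$, $m\in\{1,\dots,n\}$, and $\eta=\pm2^{i(2+\gamma)}\sqrt{H/m}$, let

$$X(w)=\sum_{t=1}^n\big(\eta F_{i,t}(w)\omega_t-\tfrac12\eta^2F_{i,t}(w)^2\big).$$

Assumption 2 gives $\mathbb E\,e^{X(w)}\le1$ for each $w$. By Fubini's theorem, Markov's inequality, and a union bound, with probability at least $1-\delta$, we have $\int e^X\mathrm d\bar P_i\le2^{i+2}n/\delta$ for all $i$, all $m$, and both signs.

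The variational inequality $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\int e^X\mathrm dP$ [20, Ch. 4] holds for each outcome and every $Q$. On the above event, it gives $\mathbb E_{\bar Q_i}X\lesssim4^iH$ for all $\theta$.

If $m(\theta)=0$, the claim is trivial. Otherwise, take $m=m(\theta)$. By (6), the quadratic part of $\mathbb E_{\bar Q_i}X$ is at most $4^iH/2$ in absolute value. Hence,

$$\Big|\sum_{t=1}^n\omega_t\,\mathbb E_{\bar Q_i}F_{i,t}\Big|\lesssim\frac{4^iH}{|\eta|}=2^{-i\gamma}\sqrt{Hm(\theta)}.$$

Summing over $i$ and using (5) proves the lemma. ∎

We now write the kernel as a sum of such steps.

**Lemma 3.** Under Assumptions 2 and 3, if $|\mathcal A|\le N$, then with probability at least $1-\delta$,

$$Z_n(a)^2\lesssim\sigma^2\Lambda\max\{\kappa_n(a),1\}\qquad\text{for all }a\in\mathcal A.$$

If $M=n$, this holds simultaneously for all $a\in\mathbb R^d$ and all $\lambda$ in a given interval $(\bar\lambda/2,\bar\lambda]$.

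*Proof.* By scaling, let $\lambda\in(1/2,1]$.

*Linearization.* For $\tau\le n$, let $\xi_t=a_t-a_\tau$. Put $z_t^\tau=(\xi_t,1,\|\xi_t\|^2)/5$ if $t\ge\tau$ and $\|\xi_t\|\le2$, and put $z_t^\tau=0$ otherwise. These vectors are $\mathcal F_{t-1}$-measurable and lie in the unit ball.

Given $a$ and $\lambda$, let $\tau$ be the first time with $\|a-a_\tau\|\le\lambda$. If there is none, $Z_n(a)=0$. Otherwise, set

$$b=a-a_\tau,\qquad p=\lambda^{-2},\qquad \theta=5\,(2pb,\;1-p\|b\|^2,\;-p).$$

Then $\|\theta\|\le30$. For each $t$, either $\langle\theta,z_t^\tau\rangle=u_t(a)$, or $z_t^\tau=0$ and $u_t(a)<0$.

*Decomposition.* Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}\chi(v/s_j)=1$ on $(0,1]$. Let $\psi_j(u)=0$ for $u\le0$, and otherwise let

$$\psi_j(u)=\int_0^u\phi'(\min\{v,1\})\,\chi(v/s_j)\,\mathrm dv .$$

By Assumption 3 and the bound $\phi'\lesssim\Delta_j/s_j$ on $I_j$, the function $\psi_j$ is $O(\Delta_j)$ times a function admissible in Lemma 2 with $s=s_j$.

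Let $\mathcal J=\{j:s_j\ge\varepsilon_M\}$. Since $\varepsilon_M\ge2^{-n}n^{-1/2}$, we have $|\mathcal J|\le2n$. For $j\notin\mathcal J$, the function $\chi(\cdot/s_j)$ is supported below $2\varepsilon_M$. Thus, on $(-\infty,1]$, the remainder $\psi_*=\phi-\sum_{j\in\mathcal J}\psi_j$ satisfies

$$0\le\psi_*\le\min\{\phi,\phi_*\},\qquad \phi_*:=\phi(2\varepsilon_M)\lesssim\Gamma/M.\tag{7}$$

The last inequality uses (1) and the fact that $\varepsilon_k$ decreases. Accordingly, write $Z_n(a)=\sum_{j\in\mathcal J}Z^{(j)}+Z^*$.

*The steps.* For $j\in\mathcal J$, let $k_j=\min\{k:\varepsilon_k\le s_j\}\le M$ and $m_j=|\{t:u_t(a)\ge s_j/4\}|$. Apply Lemma 2 to every pair $(j,\tau)$ with failure probability $\delta/(4n^2)$. By the Cauchy-Schwarz inequality,

$$\Big(\sum_{j\in\mathcal J}|Z^{(j)}|\Big)^2\lesssim\Big(\sum_{j\in\mathcal J}\Delta_jm_j\Big)\Big(\sum_{j\in\mathcal J}\Delta_j\big(k_j+\log(n/\delta)\big)\Big).$$

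Exchanging the order of summation and using (1), we find

$$\sum_j\Delta_jm_j\le\sum_{t:\,u_t(a)>0}\phi(4u_t(a))\lesssim\kappa_n(a),\qquad \sum_j\Delta_j(k_j-1)\le\sum_{k=1}^M\sum_{j:\,s_j<\varepsilon_k}\Delta_j\le\Gamma.$$

As $\sum_j\Delta_j\le1$, the product is $O(\kappa_n(a)\Lambda)$.

*The remainder.* Suppose first that $M=n$. Assumption 2 implies $\mathbb E[e^{\omega_t^2/4}\mid\mathcal F_{t-1}]\le\sqrt2$. Hence, $\sum_t\omega_t^2\lesssim n+\log(1/\delta)$ with probability at least $1-\delta/2$. By the Cauchy-Schwarz inequality and (7), for all $a$ and $\lambda$,

$$(Z^*)^2\le\phi_*\kappa_n(a)\sum_t\omega_t^2\lesssim\kappa_n(a)\Lambda .$$

If $M<n$, then $N\le e^M$. By [6, Thm. 1], predictable weights $v_t$ with $V=\sum_tv_t^2$ satisfy

$$\Big(\sum_tv_t\omega_t\Big)^2\le2(1+V)\log\big(\sqrt{1+V}/\delta'\big)$$

with probability at least $1-\delta'$. Apply this at each $a\in\mathcal A$ with $v_t=\psi_*(u_t(a))/\phi_*$ and $\delta'=\delta/(2N)$. Since $V\le\min\{n,\kappa_n(a)/\phi_*\}$ and $\phi_*\le1$, we get

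$$(Z^*)^2\lesssim\phi_*(1+\kappa_n(a))(M+\log(n/\delta))\lesssim(1+\kappa_n(a))\Lambda.\qquad∎$$

### B. Lower bound

In this subsection, Assumption 3 holds, $h=0$, and the noise is independent and Gaussian. Until Lemma 8, we set $\lambda=\sigma=1$. We construct sampling rules after which some kernel window contains only measurements that were selected for their large noise.

It is convenient to work with half-spaces. A *query* is a pair $(v,b)$ of a unit vector $v\in\mathbb R^p$ and a threshold $b\in[-1,1]$. A *target* is a vector $\theta$ in the unit ball, and the *margin* of the query is $y=\langle\theta,v\rangle-b$. We realize target and query as the following parameters in $\mathbb R^{p+2}$:

$$a^*=\tfrac12\big(\theta,\sqrt{1-\|\theta\|^2},0\big),\qquad a=\tfrac14\big(v,0,\sqrt{11+4b}\big).$$

Then $1-\|a^*-a\|^2=y/4$. If $p=1$, we can instead take $a^*=\theta/4$ and $a=v(1+b/4)$ in $\mathbb R$, which gives $1-|a^*-a|^2=(y/4)(2-y/4)$. In both cases, the query has weight zero at $a^*$ if $y<0$. By (1), it has weight $\gtrsim\phi(y)$ if $y>0$.

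A *contest of size $r$* has $2^r$ entries. Either every entry consists of one query, or every entry consists of four. The second type is allowed only for $r\ge r_0$, an absolute constant fixed below. Each query is measured $r$ times, and its measurements are summed and divided by $\sqrt r$. The score of an entry is the smallest of these values among its queries. The highest score wins.

A *scheme* is a sequence of contests of predetermined sizes and types, together with a target, such that

- the queries depend only on the indices of earlier winners, and the target depends only on the indices of all winners;
- in each contest, all queries have negative margin, except for at most one query of the winning entry.

The *points* of a scheme are all parameters that can occur as queries or targets. Its *mass* is the smallest possible value of the total weight $\kappa(a^*)$ at its end.

**Lemma 4.** There are absolute constants $r_0$ and $c_0>0$ such that, for every scheme of mass $\kappa_0$, the final estimate satisfies $\mu(a^*)\ge c_0$ with probability at least $1-e^{-c_0^2\kappa_0/2}$.

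*Proof.* The winning score $Y$ of a contest is a 1-Lipschitz function of independent standard Gaussians. Hence, $\mathbb E\,e^{\eta(Y-\mathbb EY)}\le e^{\eta^2/2}$ [20, Thm. 5.5].

An entry scores above $\sqrt r/2$ with probability at least $\mathbb P[\omega_1>\sqrt r/2]^4=e^{-r/2-o(r)}$. Since $\log2>1/2$, the median of $Y$ exceeds $\sqrt r/2$ for large $r$. Thus, $\mathbb EY\ge\sqrt r/3$ for all $r\ge r_0$, with a suitable $r_0$. For smaller contests, $Y$ is a maximum of at least two independent standard Gaussians, so $\mathbb EY\ge1/\sqrt\pi$. In all cases, $\mathbb EY\ge2c_0\sqrt r$ for some $c_0>0$.

The scores do not depend on where the queries lie, so different contests have independent scores. By symmetry, the index of a winner is independent of its score. Now condition on all winning indices. The winning scores $Y_i$ remain independent with unchanged laws. The weight $w_i\in[0,1]$ of the exceptional query in contest $i$ becomes deterministic, where $w_i=0$ if there is none. If $r_i$ is the size of contest $i$, then

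$$\kappa(a^*)=\sum_iw_ir_i,\qquad Z(a^*)\ge\sum_iw_i\sqrt{r_i}\,Y_i .$$

The last sum has mean at least $2c_0\kappa(a^*)$ and is sub-Gaussian with variance proxy $\sum_iw_i^2r_i\le\kappa(a^*)$. The Chernoff bound gives the claim. ∎

Our schemes use a *code of size $r$*: a set of $2^r$ unit vectors in $\mathbb R^{12r}$ with pairwise inner products in $[-1/2,1/2]$. Such codes exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^re^{-3r/2}<1$.

The first scheme is a search that proceeds from coarse to fine scales.

**Lemma 5.** For integers $D,T,r\ge1$, there is a scheme with $DTr2^r$ measurements, dimension at most $14Dr$, at most $8^{DTr}$ points, and mass

$$\gtrsim Dr\sum_{i=1}^T\phi(2^{-i}D^{-1/2}).$$

If $D=r=1$, dimension one suffices.

*Proof.* Take $D$ orthogonal blocks, each carrying a code of size $r$. If $D=r=1$, use $\{-1,1\}\subset\mathbb R$ instead. Let $\zeta_i=8^{-i}D^{-1/2}$.

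In each block, start from $\theta_0=0$. In round $i\le T$, hold a contest whose entries are the single queries $(v,\langle\theta_{i-1},v\rangle+\frac34\zeta_i)$, with $v$ ranging over the code. If $v_i$ wins, put $\theta_i=\theta_{i-1}+\zeta_iv_i$. The target is the sum of the vectors $\theta_T$ of all blocks and has norm at most $1/7$.

Since $\|\theta_T-\theta_i\|\le\zeta_i/7$, the winner of round $i$ has margin at least $(\frac14-\frac17)\zeta_i$. Every other query of that round has margin at most $(-\frac14+\frac17)\zeta_i<0$. The mass is therefore $\gtrsim Dr\sum_{i\le T}\phi(\zeta_i)$. Grouping the terms of the claimed sum in threes and using (1) gives the stated bound.

There are $2^{DTr}$ sequences of winners, each of which involves at most $DT2^r+1\le4^{DTr}$ points. ∎

This search captures the terms $k>d$ of (4). To collect the terms $k\le d$ across all their scales, we use a tournament that proceeds from fine to coarse scales. Each stage samples only combinations of earlier winners, so that one target benefits from all stages.

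**Lemma 6.** For integers $J\ge1$ and $\ell\ge\ell_0:=\max\{4,2r_0\}$, there is a scheme with $O(2^J4^\ell)$ measurements, dimension $O(2^J\ell)$, $\exp(O(2^J\ell))$ points, and mass

$$\gtrsim\sum_{i=0}^{J-1}2^i(\ell+J-i)\,\phi(2^{-i/2}).$$

*Proof.* Place orthogonal copies of $\mathbb R^{12\ell}$ at the leaves of a complete binary tree of height $J$. The space of a node is the sum of the spaces of the leaves below it. A node at height $j$ will hold a list of $m_j$ unit vectors in its space, with pairwise inner products in $[-1/2,1/2]$. Each leaf holds a code of size $\ell$. Set

$$m_0=2^\ell,\qquad m_j=2\lfloor3m_{j-1}/4\rfloor,\qquad r_j=\lfloor\tfrac12\log_2m_{j-1}\rfloor .$$

As $m_0\ge16$, we have $(11/8)^j2^\ell\le m_j\le(3/2)^j2^\ell$. Hence, $r_j\ge r_0$, $r_j\asymp\ell+j$, and $2^{r_j}\le m_{j-1}/4$.

*The contests.* Process the nodes in order of height. At a node of height $j\ge1$, go through the first $\lfloor3m_{j-1}/4\rfloor$ vectors $v$ of the left child. For each of them, hold a contest of size $r_j$. Its entries correspond to the first $2^{r_j}$ vectors $v'$ of the right child that have not yet won at this node. At least $m_{j-1}/4$ such vectors always remain. The entry for $v'$ consists of the four queries

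$$\Big(\frac{\pm v\pm v'}{\sqrt2},\ \frac78\,2^{-(J-j)/2}\Big).$$

If $v'$ wins, append $(v+v')/\sqrt2$ and $(v-v')/\sqrt2$ to the list of the node. These two vectors are orthogonal. Vectors from different contests use different $v$ and different $v'$, so their inner product lies in $[-1/2,1/2]$. The new list thus has the required properties.

*The target.* Let $\theta$ be the first vector in the list of the root. By downward induction, its projection onto the space of a node at height $j$ equals $2^{-(J-j)/2}w$, where $w$ or $-w$ is in the list of that node.

For $j\ge1$, the vector $w$ is the direction of exactly one query at this node, and that query belongs to a winning entry. Any other query at the node differs from $w$ in at least one of its two signed components. Distinct signed list vectors have inner product at most $1/2$, so this query has inner product at most $3/4$ with $w$. Consequently, exactly one query at the node has margin $2^{-(J-j)/2}/8$, and all others have negative margin. The mass is

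$$\gtrsim\sum_{j=1}^J2^{J-j}r_j\,\phi(2^{-(J-j)/2}),$$

which is the claimed bound with $i=J-j$.

*The resources.* Since $(3/2)^{3/2}<2$, the number of measurements is at most

$$\sum_{j=1}^J2^{J-j}\,4r_j\,m_{j-1}^{3/2}\lesssim2^J2^{3\ell/2}\sum_{j\ge1}2^{-j}(3/2)^{3j/2}(\ell+j)\lesssim2^J4^\ell .$$

The dimension is $12\cdot2^J\ell+2$. Every query and every target is specified by a node and one signed code vector for each leaf below it. This leaves $\exp(O(2^J\ell))$ possibilities. ∎

Together, the two schemes account for the whole sum (4).

**Lemma 7.** There is a constant $C_0$ such that the following holds. If $1\le M\le n$ and $\Gamma=\Gamma(n,d,M)\ge C_0\log(en)$, then some scheme has $O(n)$ measurements, dimension $O(d)$, $e^{O(M)}$ points, and mass $\gtrsim\Gamma$. If $d=1$, its dimension is one.

*Proof.* If $d=1$, then $\varepsilon_k\le2^{-k}$, and we use Lemma 5 with $(D,T,r)=(1,M,1)$. Otherwise, let $\bar d=\min\{d,M\}$. Split $\Gamma=\Gamma_1+\Gamma_2$ into the terms with $k\le\bar d$ and those with $k>\bar d$.

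*Case $\Gamma_1\ge\Gamma/2$.* Let $\ell=\ell_0+\lfloor\frac12\log_2(n/\bar d)\rfloor$. For large $C_0$, we have $\bar d\ge\Gamma_1>2\ell$. Choose $J\ge1$ with $\bar d\le2^J\ell<2\bar d$. The scheme of Lemma 6 then has the required resources.

Put $k_i=2^i(\ell+J-i)$, so that $k_i<k_{i+1}\le2k_i$ and $k_J\ge\bar d$. For $k_i<k\le\min\{k_{i+1},\bar d\}$,

$$\log(en/k)=\log(en/\bar d)+\log(\bar d/k)\lesssim\ell+J-i,$$

and hence $\varepsilon_k\lesssim2^{-i/2}$. By (1),

$$\Gamma_1\le k_0+O\Big(\sum_{i<J}k_i\,\phi(2^{-i/2})\Big).$$

For large $C_0$, we have $k_0=\ell+J\le\Gamma/4$. Thus, the mass is $\gtrsim\Gamma$.

*Case $\Gamma_2\ge\Gamma/2$.* Here, $d<M$. With $I=\lfloor M/d\rfloor$, grouping the terms into blocks of length $d$ gives

$$\Gamma_2\le d\sum_{i=1}^I\phi(2^{-i}\rho_d).\tag{8}$$

Let $r=\lceil\min\{d,\frac12\log_2(en/d)\}\rceil$ and $D=\lceil d/r\rceil$. Then $d\le Dr\le2d$ and $\rho_d^2\le2r/d\le4/D$. We apply Lemma 5 in two ways.

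- With parameters $(D,\min\{I,r\},r)$, it uses at most $2d\,4^r\le8en$ measurements. Up to a constant, its mass dominates the part $i\le r$ of (8).
- With parameters $(d,I,1)$, it uses at most $2n$ measurements. Up to a constant, its mass dominates the part $i>r$, because $2^{-i}\rho_d\le2^{-(i-r)}d^{-1/2}$.

Both schemes have dimension at most $28d$ and at most $8^{2M}$ points. One of them has mass $\gtrsim\Gamma$. ∎

It remains to meet the limits on $n$, $d$, and $N$ exactly.

**Lemma 8.** There is a constant $c_1>0$ such that, for all $n$, $d$, $N>n$, $\delta\le1/4$, and $\lambda,\sigma>0$, some finite set $\mathcal A\subset\mathbb R^d$ with $|\mathcal A|\le N$ and some sampling rule in $\mathcal A$ have the following property. With probability greater than $\delta$, there is an $a^*\in\mathcal A$ with

$$\kappa_n(a^*)\ge1,\qquad\mu_n(a^*)\ge c_1\sigma\Big(1+\sqrt{\Lambda/\kappa_n(a^*)}\Big).\tag{9}$$

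*Proof.* By scaling, let $\lambda=\sigma=1$. Let $R$ be a large integer constant, and let $C_1$ be large in terms of $R$ and $C_0$.

Suppose first that $\Gamma\le C_1\log(n/\delta)$. Take $n$ points at mutual distances greater than one, and measure each once. For a small $c>0$, we have $\mathbb P[\omega_t>c\sqrt x]\ge\frac32e^{-x}$ for all $x\ge\log4$. Thus, some measurement exceeds $c\sqrt{\log(n/\delta)}$ with probability at least $1-e^{-3\delta/2}>\delta$. At that point, $\kappa_n=1$, and (9) follows.

Now suppose that $\Gamma>C_1\log(n/\delta)$. Let $n'=\lceil n/R\rceil$, $d'=\lceil d/R\rceil$, and $M'=\lceil M/R\rceil$. By (4), $\varepsilon_k(n,d)\le\varepsilon_{k'}(n',d')$ whenever $k\ge Rk'$. Hence,

$$\Gamma(n,d,M)\le R+R\,\Gamma(n',d',M').$$

For large $C_1$, Lemma 7 therefore applies to $(n',d',M')$ and gives a scheme of mass $\gtrsim\Gamma$.

Since $n\ge M\ge\Gamma\ge R$, we have $n'\le2n/R$ and $M'\le2M/R$. Moreover, either $d'=1$ or $d'\le2d/R$. For large $R$, the scheme thus has at most $n$ measurements, dimension at most $d$, and at most $e^{M/2}\le N-1$ points. We spend any remaining measurements at one distant point.

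For large $C_1$, the mass is at least one, and Lemma 4 gives $\mu_n(a^*)\ge c_0$ with probability at least $1/2$. Since $\Lambda\le2\Gamma\lesssim\kappa_n(a^*)$, this implies (9). ∎

### C. The multiplier and the algorithm

We can now state the main result.

**Theorem 1.** Under Assumption 3, for all $n,d\ge1$, $n<N\le\infty$, and $0<\delta\le1/4$,

$$B^*\asymp\log\frac n\delta+\sum_{k=1}^{\min\{n,\lceil\log N\rceil\}}\phi\Big(2^{-k/d}\min\Big\{1,\sqrt{\tfrac{\log(en/k)}k}\Big\}\Big).$$

The constants depend only on $C_K$ and $\gamma$. The lower bound already holds for $h=0$ and independent Gaussian noise.

*Proof.* The upper bound follows from (2) and Lemma 3. If $B<c_1^2\Lambda$ and $L\lambda\le c_1\sigma$, then (9) contradicts (3). By Lemma 8, such a $B$ is not valid. ∎

CoLSafe turns confidence bounds into safe sets as follows [2], [3]. Let $\mu_n(a,i)$ be the estimate of $g_i(a)$, and let $\beta_n$ be given by (3) with a multiplier $B_n$. Start from $l_0=0$ on $S_0$ and $l_0=-\infty$ elsewhere, and update

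$$l_{n+1}(a,i)=\max\{l_n(a,i),\ \mu_n(a,i)-\beta_n(a)\},$$

$$S_{n+1}=\bigcap_{i=1}^q\bigcup_{a\in S_n}\{a'\in\mathcal A:\ l_{n+1}(a,i)\ge L\|a-a'\|\}.$$

The second entry of the maximum is omitted if $\kappa_n(a)=0$. We call a sampling rule *admissible* if it always selects $a_n\in S_n$.

**Theorem 2.** Let Assumptions 1–3 hold for each constraint, and let $\delta\le1/4$. There are constants $C,c>0$ with the following properties.

(i) Let $\mathcal A\subseteq\mathbb R^d$ be arbitrary. Fix $0<\lambda_-\le\lambda_+$, put $n_\lambda=\lceil\log_2(2\lambda_+/\lambda_-)\rceil$, and let

$$B_n\ge C\big(\Gamma(n,d,n)+\log(nqn_\lambda/\delta)\big)\qquad\text{for all }n\ge1.$$

Then, for every admissible rule, all experiments are safe with probability at least $1-\delta$. The bandwidth may be chosen in $[\lambda_-,\lambda_+]$ separately for each $n$, $a$, and $i$, after seeing the data.

(ii) Fix a bandwidth and $L>0$ with $L\lambda\le c\sigma$. Suppose that $B_n\le c\,(\Gamma(n,d,n)+\log(n/\delta))$ for some $n$. Then there are a finite problem in $\mathbb R^d$ with one constraint and Gaussian noise, and an admissible rule, for which experiment $n+1$ is unsafe with probability greater than $\delta$.

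*Proof.* For (i), cover $[\lambda_-,\lambda_+]$ by $n_\lambda$ intervals of the form $(\bar\lambda/2,\bar\lambda]$. Apply Lemma 3 with $N=\infty$ to each interval, constraint, and time $n$, with failure probability $\delta/(2n^2qn_\lambda)$. By (2), with probability at least $1-\delta$, we have $l_n(a,i)\le g_i(a)$ for all $n$, $a$, and $i$. Assumption 1 then shows that every point of every $S_n$ is safe.

For (ii), let $S_0$ be the finite set from Lemma 8 with $N=\infty$. Choose $v$ with $0<\|v\|\le\lambda$ such that $S_0+v$ is disjoint from $S_0$. Let $\mathcal A=S_0\cup(S_0+v)$ and $g_1=-L\operatorname{dist}(\cdot,S_0)$. The rule of Lemma 8 is admissible because $S_0\subseteq S_t$ for all $t$. Take $c=\min\{c_1/2,c_1^2\}$. On the event (9),

$$l_{n+1}(a^*,1)\ge c_1\sigma-L\lambda\ge L\|v\|.$$

Hence, the unsafe parameter $a^*+v$ belongs to $S_{n+1}$, and the rule selects it. ∎

Part (i) provides a guarantee for tuning the bandwidth, which [3] and [4] suggest as future work. Part (ii) concerns the safe set as a certificate. We do not claim that the particular acquisition rule of CoLSafe produces these sampling sequences.

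## IV. Examples

We evaluate Theorem 1 for the kernels $K_\alpha(x)=(1-x^2)^\alpha$ on $[0,1]$, whose profile is $\phi(u)=u^\alpha$. The values $\alpha=0,1,2,3$ give the box, Epanechnikov, biweight, and triweight kernels.

**Corollary 1.** Let $2\le n<N$, $\delta\le1/4$, and $\bar d=\min\{d,M\}$. For $K_\alpha$, we have $B^*\asymp\log(n/\delta)+E$, with constants depending on $\alpha$ and with $E$ as follows.

| Exponent | $E$ | Order of $\sup_{d,N}B^*$ for fixed $\delta$ |
|---|---|---|
| $\alpha=0$ | $\min\{n,\log N\}$ | $n$ |
| $0<\alpha<2$ | $\bar d^{\,1-\alpha/2}\log^{\alpha/2}(en/\bar d)$ | $n^{1-\alpha/2}$ |
| $\alpha=2$ | $\log n\cdot\log(1+\bar d/\log n)$ | $\log^2n$ |
| $\alpha>2$ | $0$ | $\log n$ |

*Proof.* For $\alpha=0$, we have $\Gamma=M$. For $\alpha>0$, the terms with $k>d$, if any, sum to $O(d\rho_d^\alpha)$. Thus, $\Gamma\asymp\sum_{k\le\bar d}\rho_k^\alpha$.

For $\alpha<2$, the upper bound follows by summing with $\log(en/k)\le\log(en/\bar d)\log(e\bar d/k)$. The sum is at least $\bar d\rho_{\bar d}^\alpha$. This equals $E$ unless $\bar d<\log(en/\bar d)$, in which case $E\le\log(en)$.

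For $\alpha\ge2$, we use

$$\rho_k^2\le\min\Big\{1,\frac{\log(en)}k\Big\}\ \ (k\le n),\qquad \rho_k^2\ge\min\Big\{1,\frac{\log n}{2k}\Big\}\ \ (k\le\sqrt n).\tag{10}$$

The first inequality gives both upper bounds. For $\alpha=2$, the second gives the lower bound with $\min\{\bar d,\sqrt n\}$ in place of $\bar d$, which changes $E$ by at most a constant factor. ∎

For general kernels, an integral decides whether the order stated in [3] is attainable.

**Corollary 2.** Under Assumption 3, the ratio $B^*/\log(n/\delta)$ is bounded over all $n$, $d$, $N>n$, and $\delta\le1/4$ if and only if

$$\int_0^1\frac{K(x)}{(1-x)^3}\,\mathrm dx<\infty .$$

*Proof.* The supremum of $\Gamma$ over $d$ and $N$ is $\sum_{k\le n}\phi(\rho_k)$. Grouping its terms into blocks of length $\lceil\log n\rceil$ and using (1) and (10), we obtain, for large $n$,

$$\sum_{m\le\sqrt n/(2\log n)}\phi(m^{-1/2})\lesssim\frac1{\log n}\sum_{k\le n}\phi(\rho_k)\lesssim\sum_{m\ge1}\phi(m^{-1/2}).$$

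The series converges exactly when $\int_0^1\phi(u)u^{-3}\,\mathrm du$ does. Substituting $u=1-x^2$ and applying Theorem 1 gives the claim. ∎

The kernels admitted in [4], [5] are bounded away from zero on their support, so they jump at its edge. If such a kernel meets Assumption 3, then $\Gamma\ge\phi(0+)M$. Its $\log N$ term is therefore of optimal order for $n<N\le e^n$, with a constant depending on the jump.

Changing the kernel removes this term. With the triweight kernel and bandwidth $2\lambda$, every measurement within distance $\lambda$ has weight at least $27/64$. Compared with the box kernel, we thus double the bias term and lose at most a constant factor in $\kappa_n$. In return, a multiplier of order $\log(n/\delta)$ is valid on all of $\mathbb R^d$.

Finally, the normalization matters. The proof in [3] bounds $\nu=\sum_t\phi(u_t(a))^2$ by $\kappa_n(a)$, while [5] keeps $\nu$. Our dimension-free bound does not survive replacing $\max\{\kappa_n,1\}$ by $1+\nu$. To see this, take $K_\alpha$ with $\alpha\ge1$ in the setting of Section III-B, and let $D=\lfloor n^{1/\alpha}/256\rfloor$ and $d\ge D+2$. For each standard basis vector $v$ of $\mathbb R^D$, measure both queries $(\pm v,\frac12D^{-1/2})$ exactly $R=\lfloor n/(2D)\rfloor$ times. Let the target have coordinates $\pm D^{-1/2}$, with signs given by the queries with the larger sums.

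Then $D$ queries have weight $w=(8\sqrt D)^{-\alpha}$ and the others have weight zero, so $\nu=DRw^2\ge1$. The maximum of two independent standard Gaussians has mean $1/\sqrt\pi>1/2$. Hence, with probability tending to one, $Z_n(a^*)\ge w\sqrt R\,D/2$, and therefore

$$\frac{Z_n(a^*)^2}{1+\nu}\ge\frac D8\asymp n^{1/\alpha}.$$

Thus, the passage from $\nu$ to $\kappa_n$ in [3], which loses accuracy at a single point, is needed for a logarithmic bound at all points.

## V. Conclusions

For regular, compactly supported radial kernels, we determined the optimal order of the multiplier in the Nadaraya-Watson confidence bound under adaptive sampling. Kernels with a jump at the edge cannot avoid the union bound. Kernels that pass the integral test of Corollary 2 need neither a finite parameter set nor a dimension-dependent multiplier. The biweight kernel fails this test and pays exactly one more logarithm in the worst case.

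We did not optimize the constants, and on small grids the union bound will be numerically smaller. The lower bounds concern this estimator, bounds of the form (3), and the worst sampling rule. Further, a dimension-free multiplier does not remove the need to collect data near each parameter that is to be certified. Obtaining practical constants, and finding out whether particular acquisition rules permit smaller multipliers, remain open.
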